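# Limits of Gaussian Universality in Non-Linear Low-Rank Tensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mergny, Ko, Krzakala and Zdeborová showed that a rank-one matrix observed through a non-linear channel behaves, statistically and algorithmically, like a Gaussian model fixed by the first non-zero Fisher score. They expected a similar result for tensors. We prove that the equivalence extends to the mutual information and fails for algorithms. Higher Fisher scores, which carry a vanishing fraction of the information, can lower the algorithmic threshold by a power of the dimension. We give an explicit exponent and prove the corresponding low-degree lower bound for every bounded prior. Polynomial-time estimators match it under a non-degeneracy condition. A single channel can have infinitely many exponents as the prior varies. For generic priors the new threshold, when it occurs, is sharp, and we compute its constant.

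## 1. Introduction and Related Work

Many inference problems ask for a vector $\mathbf x\in\mathbb R^N$ given noisy observations of products of its coordinates. Channel universality reduces such problems to additive Gaussian noise [2]. Mergny, Ko, Krzakala and Zdeborová [1] extended this reduction to matrices seen through channels with zero Fisher information. If the first non-zero Fisher score has order $k$ and variance $1/\Delta_k$, the problem behaves like a spiked Wigner model with signal $\mathbf x^k$ and noise variance $\Delta_k$. Their result covers the mutual information, PCA and approximate message passing. Their introduction anticipates a similar generalization for tensors.

We determine how far that generalization goes. Fix $p\ge3$. For each $p$-element set $e\subset[N]$, put $x_e=\prod_{i\in e}x_i$ and observe

$$Y_e\sim p_{\rm out}(\,\cdot\mid \varepsilon x_e).\tag{1.1}$$

The candidate Gaussian equivalent is

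$$Y^{G}_e=\varepsilon^k x_e^k+\sqrt{\Delta_k}\,G_e,\qquad G_e\sim\mathsf N(0,1).\tag{1.2}$$

If $\mathbb E x_1^k=0$, then (1.2) is tensor PCA. Its information-theoretic scale is $\varepsilon^k\asymp N^{-(p-1)/2}$ [3], while low-degree estimators need $\varepsilon^k\approx N^{-p/4}$ [9].

Matrices and tensors respond differently to a weak initial estimate. A matrix power step multiplies a small overlap by a constant. For a tensor, the multiplier is proportional to the overlap raised to the power $p-2$. An initial overlap that tends to zero can therefore change the exponent of the threshold. The higher-order terms discarded in (1.2) can supply such an overlap.

**Main Contributions —** From the **information-theoretic perspective**, the models (1.1) and (1.2) have the same limiting mutual information (Theorem 3.1). From the **algorithmic perspective** they differ:

1. We define an explicit index $k_\star$ from the Fisher scores of order below $2k$ and the odd moments of the prior. Polynomially below $\varepsilon=N^{-(p-1)/(2k_\star)}$, estimators of coordinate degree $N^\delta$ do no better than a constant. Polynomially above it, under a non-degeneracy condition, an estimator of bounded degree has vanishing error (Theorem 3.2).
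2. When this scale lies below that of (1.2) and the prior is generic, the transition occurs at an explicit constant (Theorem 3.3).

For example, take $p=3$ and $p_{\rm out}(\cdot\mid w)=\mathsf N(w^3,1+w^4)$. Let $m_j$ be the moments of the prior, with $m_3=0$. The information-theoretic scale is $\varepsilon=N^{-1/3}$, and the low-degree thresholds are as follows.

| Prior | Gaussian model (1.2) | Non-linear model (1.1) |
|---|---|---|
| $m_7\neq0$ | $N^{-1/4}$ | $N^{-2/7}$ |
| $m_7=0,\ m_{11}\ne0$ | $N^{-1/4}$ | $N^{-3/11}$ |
| $m_{4r+3}$ is the first non-zero term of $m_3,m_7,m_{11},\dots$ | $N^{-1/4}$ | $N^{-(r+1)/(4r+3)}$ |
| symmetric | $N^{-1/4}$ | $N^{-1/4}$ |

For this channel, the Gaussian model gives the right exponent exactly when the prior is symmetric.

Our lower bounds are unconditional statements about estimators of low coordinate degree. They are evidence of hardness, and do not rule out all polynomial-time algorithms.

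**Further Related Works —** Kunisky [5] proved channel universality of low-degree testing bounds for spiked tensors with positive Fisher information. This is the case $k=1$, in which our exponent is also universal. He studied the role of marginals in testing with categorical signals in [6]. Higher-order spikes in non-linear matrix models appear in [10, 11].

Montanari and Richard [4] identified the effect of a warm start in tensor PCA and found the threshold of message passing with external side information. That mechanism underlies our algorithms. Here the warm start is extracted from the same observations, and our lower bound accounts for every low-degree way of doing so.

The closest lower bounds are those of Fu and Sohn [9]. They treat Gaussian tensor PCA with a general centered prior, and obtain sharp thresholds for sparse priors that vary with $N$. Our sharp threshold arises with a fixed prior and a fixed channel.

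Lemma B.1 adapts the cumulant bound of Schramm and Wein [7] to general channels, using a dual certificate in the manner of Sohn and Wein [8]. Our estimators use tree polynomials as in [8, 9], path polynomials as in [12], and a variant of color coding [13].

## 2. Model and Assumptions

### 2.1 Notations

The prior is $\pi$, and $m_j=\int x^j\,d\pi$. We write $P_w=p_{\rm out}(\cdot\mid w)$ and $L_w=dP_w/dP_0$. Expectation under $P_w$ is $\mathbb E_w$. The $p$-element subsets of $[N]$ are called *edges*. Constants $C,\eta>0$ do not depend on $N$ and may change from line to line. Running times count arithmetic operations and evaluations of the scores defined below.

### 2.2 Structure of the Model

Let $\mathbf x\sim\pi^{\otimes N}$. Given $\mathbf x$, the observations (1.1) are independent. We write

$$\varepsilon=\gamma N^{-(p-1)/(2\kappa)},\qquad \gamma,\kappa>0\text{ fixed},$$

so that a larger $\kappa$ means a stronger signal.

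As in the matrix mean squared error of [1], the target is $X=(x_1x_2)^k$. A function has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ entries of $Y$. This class includes polynomials of degree $D$ applied after any entrywise transformations. Let $\mathrm{MMSE}_{\le D}$ be the infimum of $\mathbb E(f(Y)-X)^2$ over the class.

### 2.3 Assumptions

The following hypotheses hold throughout.

**Hypothesis 2.1 (Bounded prior).** The law $\pi$ is fixed, has compact support, and is not a point mass.

**Hypothesis 2.2 (Regular channel).** For $w$ near $0$, the ratio $L_w$ exists and is positive. There are an odd integer $k$ and functions $h_k,\dots,h_{2k-1}\in L^4(P_0)$, with $h_k\neq0$, such that as $w\to0$,

$$\Big\|L_w-1-\sum_{j=k}^{2k-1}w^jh_j\Big\|_{L^4(P_0)}=O(w^{2k}),\qquad \|L_w^{-1}-1\|_{L^2(P_0)}\to0 .$$

For a smooth channel, $h_j=\partial_w^j\log p_{\rm out}|_{w=0}/j!$. Thus the $h_j$ are the Fisher scores of [1], and $k$ is its index $k_F$. We take $k$ odd because $m_k>0$ for even $k$, and sums of $h_k(Y_e)$ over $e\ni i$ then estimate $x_i^k$ for every $\kappa>k$.

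### 2.4 Definitions

Let $K=\{k\le j<2k:h_j\ne0\}$ and $1/\Delta_j=\mathbb E_0h_j^2$.

A *seed* is a tuple $(j_0;j_1,\dots,j_r)$ of elements of $K$, with $r\ge0$, such that $j_0$ is odd, $j_1,\dots,j_r$ are even, and $m_{j_0+\dots+j_r}\neq0$. Its *cost* is

$$\frac{k+(p-2)j_0+(p-1)(p-2)(j_1+\dots+j_r)}{(p-1)\,(1+(p-2)r)} .\tag{2.1}$$

Let $k_T$ be the infimum of the costs, with $\inf\emptyset=\infty$. The *algorithmic Fisher index* is

$$k_\star=\min(k_T,k_U),\qquad k_U=\frac{2k(p-1)}{p}.\tag{2.2}$$

The value $\kappa=k_U$ corresponds to the unfolding scale $\varepsilon^k\asymp N^{-p/4}$. Since (2.1) is a weighted mean of $k,j_0,\dots,j_r$, we have $k_\star\ge k$. Finally, put $\ell=\min\{j\in K:m_j\neq0\}$, with $\ell=\infty$ if this set is empty.

**Lemma 2.3.**

(a) A symmetric prior has no seed. For any other prior, $k_T<j$ for every even $j\in K$.

(b) If $\ell<\infty$ and $m_{k+\ell}\ne0$, then $k_T=\dfrac{k+(p-2)\ell}{p-1}$.

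*Proof.* (a) A symmetric prior has no non-zero odd moment. Now let $j\in K$ be even. If $m_{k+rj}=0$ for all $r\geq0$, then $\int x^kf(x^j)\,d\pi=0$ for every continuous $f$, which forces $\pi$ to be symmetric. Otherwise some $(k;j,\dots,j)$ is a seed, and its cost is below $j$.

(b) A seed with $r=0$ has $j_0\ge\ell$. A seed with $r\ge1$ costs at least $(k+(p-2)r\ell)/(1+(p-2)r)$. So every cost is at least the stated value. It is attained by $(\ell)$ if $\ell$ is odd, and by $(k;\ell)$ if $\ell$ is even. ∎

We call the prior *generic* when the assumption in (b) holds.

### 2.5 Examples

**The Gaussian equivalent —** Model (1.2) has $K=\{k\}$. Hence $k_\star=k_U$ whenever $m_k=0$. Every channel with $k=1$ also has $K=\{k\}$.

**Infinitely many exponents —** Take $p=3$ and $P_w=\mathsf N(w^3,1+w^4)$. Then $K=\{3,4\}$, with $h_3(y)=y$ and $h_4(y)=(y^2-1)/2$. If $r$ is the least integer with $m_{4r+3}\ne0$, then $k_\star=(4r+3)/(r+1)$. Every $r$ occurs: take the density $(1+Q)/2$ on $[-1,1]$, where $Q$ is a small odd polynomial orthogonal to $x^3,x^7,\dots,x^{4r-1}$ but not to $x^{4r+3}$.

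**A gap that nearly closes —** Take $P_w=\mathsf N(w^k+w^{k+1},1)$ with odd $k\ge3$, and a prior with $m_k=0\ne m_{2k+1}$. Then $k_\star=k+\frac{p-2}{p-1}$. At the threshold, the effective signal-to-noise ratio $\varepsilon^kN^{(p-1)/2}$ has order $N^{(p-2)/(2k_\star)}$. This exponent tends to zero as $k$ grows. For (1.2) it stays equal to $(p-2)/4$.

## 3. Main Results

### 3.1 Information-Theoretic Limit: Universality of the Mutual Information

**Theorem 3.1 (Gaussian approximation).** If $\kappa=k$, then

$$\tfrac1N\big|I(\mathbf x;Y)-I(\mathbf x;Y^G)\big|=O\big(N^{-(p-1)/(2k)}\big).$$

*Proof.* This is a standard replacement argument, given in Appendix A. ∎

### 3.2 Algorithmic Limit: A Non-Universal Exponent

**Theorem 3.2 (Low-degree threshold).**

(a) If $\kappa<k_\star$, there is $\delta>0$ such that $\mathrm{MMSE}_{\le N^\delta}\to\operatorname{Var}X$.

(b) Let $\kappa>k_\star$, and assume at least one of the following:

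- (i) the scores $(h_j)_{j\in K}$ are linearly independent;
- (ii) the prior is generic;
- (iii) $k_\star=k_U$.

Then a polynomial-time estimator $f$ of bounded coordinate degree satisfies $\mathbb E(f(Y)-X)^2\to0$.

*Proof.* Part (a) follows from a cumulant bound and an extremal inequality for labelled hypergraphs (Appendix B). Part (b) is proved in Appendix C. ∎

In particular, in the last two examples, suppose $m_k=0$ and $k_T<\kappa<k_U$. Then bounded degree gives vanishing error in (1.1), while degree $N^\delta$ gives trivial error in (1.2). When (i), (ii) and (iii) all fail, we prove only the lower bound.

### 3.3 Algorithmic Limit: A Sharp Transition

**Theorem 3.3 (Critical constant).** Assume that $k<\ell<(2-1/p)k$ and $m_{k+\ell}\neq0$. Take $\kappa=k_\star=\frac{k+(p-2)\ell}{p-1}$, and set

$$\Lambda=\frac{(p-1)^{p-1}}{(p-2)^{p-2}}\cdot\frac{\gamma^{2(k+(p-2)\ell)}}{((p-1)!)^{p-1}}\cdot\frac{m_{2k}^2}{\Delta_k}\left(\frac{m_{k+\ell}^2\,m_\ell^{2(p-1)}}{\Delta_\ell}\right)^{p-2}.$$

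(a) If $\Lambda<1$, there is $\delta>0$ such that $\mathrm{MMSE}_{\le N^\delta}\to\operatorname{Var}X$.

(b) If $\Lambda>1$, a polynomial-time estimator satisfies $\frac1N\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\to0$.

*Proof.* The same family of hypertrees dominates the lower bound (Appendix D) and defines the estimator (Appendix E). ∎

The assumptions say that $m_k=0$, the prior is generic, and $k_T<k_U$. For the channel in the table and $\pi=\frac19\delta_2+\frac89\delta_{-1}$, the transition is at

$$\varepsilon=\big(27\sqrt2/20480\big)^{1/7}N^{-2/7}.$$

Setting $p=2$ formally gives $k_\star=k$ and $\Lambda=\gamma^{2k}m_{2k}^2/\Delta_k$. The dependence on $\ell$ disappears, and one recovers the spectral threshold of [1].

## A. Proof of Universality of the Mutual Information (Thm. 3.1)

We replace the entries of $Y$ by those of $Y^G$ one at a time. When entry $e$ is replaced, let $\mathcal G$ be generated by the other entries. Let $\bar P$ have density $\mathbb E[L_{\varepsilon x_e}\mid\mathcal G]$ with respect to $P_0$. Then

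$$I(\mathbf x;Y_e\mid\mathcal G)=\mathbb E\,\mathrm{KL}(P_{\varepsilon x_e}\|P_0)-\mathbb E\,\mathrm{KL}(\bar P\|P_0).$$

For $u\ge-1$ we have $|(1+u)\log(1+u)-u-u^2/2|\le|u|^3$. Hypothesis 2.2 therefore gives

$$I(\mathbf x;Y_e\mid\mathcal G)=\frac{\varepsilon^{2k}}{2\Delta_k}\,\mathbb E\operatorname{Var}(x_e^k\mid\mathcal G)+O(\varepsilon^{2k+1}).$$

The channel (1.2) satisfies Hypothesis 2.2 with the same $k$ and $\Delta_k$, so the same expansion holds for $Y_e^G$. By the chain rule, the total change is $O(N^p\varepsilon^{2k+1})=O(N\varepsilon)$. ∎

## B. Proof of the Lower Bound on the Exponent (Thm. 3.2(a))

### B.1 A Cumulant Bound for General Channels

Write $L_e=L_{\varepsilon x_e}$. For a non-empty set $H$ of edges, define the deterministic function

$$\Psi_H(y)=\operatorname{cum}\big(X,\ (L_e(y_e)-1)_{e\in H}\big),$$

where the joint cumulant is taken over $\mathbf x$. Recall that

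$$\operatorname{cum}(Z_1,\dots,Z_n)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{i\in B}Z_i,\tag{B.1}$$

where $\mathcal P$ runs over the partitions of $[n]$. The coefficients satisfy $\sum_{\mathcal P}(|\mathcal P|-1)!\le n^n$.

We use the norm

$$\|F\|_*^2=\sup_{(w_e)}\int F(y)^2\prod_{e\in H}\frac{dP_0(y_e)}{L_{w_e}(y_e)},$$

where each $w_e$ ranges over the support of $\varepsilon x_e$. This norm is multiplicative on tensor products. By Cauchy–Schwarz, functions of one entry satisfy $\|F\|_*\le C\|F\|_{L^4(P_0)}$, and $\|h_j\|_*^2=1/\Delta_j+o(1)$.

**Lemma B.1.** For any law of $\mathbf x$ on $(\operatorname{supp}\pi)^N$,

$$\operatorname{Var}X-\mathrm{MMSE}_{\le D}\le\sum_{1\le|H|\le D}\|\Psi_H\|_*^2 .$$

*Proof.* By multilinearity, $\Psi_H$ has zero $P_0$-integral in each variable. Set

$$R_H=\frac{\Psi_H(Y_H)}{\prod_{e\in H}L_e(Y_e)},\qquad R=\sum_{1\le|H|\le D}R_H.$$

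Given $\mathbf x$, each $R_H$ is centered in each of its entries. Hence the $R_H$ are orthogonal. Also $\mathbb ER_H^2\le\|\Psi_H\|_*^2$.

Let $f$ depend on a set $S$ of at most $D$ entries. If $H\not\subseteq S$, then $\mathbb E[R_Hf]=0$. If $H\subseteq S$, then

$$\mathbb E[R_Hf]=\int f\,\Psi_H\;\mathbb E_{\mathbf x}\Big[\prod_{e\in S\setminus H}L_e\Big]\,dP_0^{\otimes S}.$$

Group the terms of the moment–cumulant formula by the block containing $X$. Since cumulants of order at least two ignore additive constants, this gives

$$\mathbb E_{\mathbf x}\Big[(X-\mathbb EX)\prod_{e\in S}L_e\Big]=\sum_{\emptyset\ne H\subseteq S}\Psi_H\;\mathbb E_{\mathbf x}\Big[\prod_{e\in S\setminus H}L_e\Big].$$

Thus $\mathbb E[Rf]=\mathbb E[(X-\mathbb EX)f]$. So $R$ and $X-\mathbb EX$ have the same projection on the functions of coordinate degree at most $D$. The squared norm of this projection equals $\operatorname{Var}X-\mathrm{MMSE}_{\le D}$, and it is at most $\mathbb ER^2$. ∎

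### B.2 An Inequality for Labelled Hypergraphs

Expand $L_e-1$ into the terms $\varepsilon^jx_e^jh_j$, for $j\in K$, and a remainder. Give these terms the *labels* $j$ and $2k$, respectively. Then $\Psi_H=\sum_{\mathbf j}\Psi_{H,\mathbf j}$, summed over labellings $\mathbf j=(j_e)_{e\in H}$. If $|H|=n$, then (B.1) and Minkowski's inequality give

$$\|\Psi_{H,\mathbf j}\|_*\le(Cn)^{n+1}\varepsilon^{\sum_e j_e}.\tag{B.2}$$

Call the vertices $1$ and $2$ *roots*. Call $(H,\mathbf j)$ *admissible* if both of the following hold.

- Every component of $H$ contains a root.
- Suppose a non-root vertex lies in exactly one edge of odd label $j_0$, and in no edge of label $2k$. Then $j_0$ and the labels of some of the other edges at that vertex, possibly none, form a seed.

If the first condition fails, then $\Psi_{H,\mathbf j}=0$ by independence. If the second fails, then in every term of (B.1) the block containing the odd edge has a zero moment as a factor. So only admissible pairs contribute.

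Let $v$ be the number of non-root vertices of $H$. The *incidence graph* has a node for each edge, a node for each non-root vertex, and one node $o$ for both roots. It has $pn$ *links*, one for each incidence. It is connected, so the number of links outside a spanning tree is

$$c=(p-1)n-v.\tag{B.3}$$

**Lemma B.2.** If $(H,\mathbf j)$ is admissible and all its even labels are at least $k_\star$, then

$$v\le\frac{p-1}{k_\star}\sum_{e\in H}j_e .$$

*Proof.* Put $t=(k_\star-k)/(p-2)\ge0$. The inequality $k_\star\le k_U$ gives

$$2t\le \frac{k_\star}{p-1},\qquad 2k-k_\star\ge t.\tag{B.4}$$

The inequality $k_\star\le k_T$ gives, for every seed,

$$j_0-k_\star+(p-1)\sum_{i=1}^r(j_i-k_\star)\ge t.\tag{B.5}$$

Choose a spanning tree of the incidence graph, rooted at $o$. Give each edge $e$ the weight $j_e-k_\star$. For each link outside the tree, add weight $t$ to both of its endpoints. The *value* of a node is the total weight in its subtree. We prove the following by induction from the bottom of the tree:

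- a vertex has value at least $0$;
- an edge of even label has value at least $j_e-k_\star\geq0$;
- an edge of odd label, or of label $2k$, has value at least $t$.

The first two claims follow at once from the induction hypothesis. The claim for label $2k$ then follows from (B.4).

Let $e$ have odd label $j_0$. Its value is $j_0-k_\star+\tau_1+\dots+\tau_{p-1}$. Each $\tau_s$ is either the weight $t$ from a link outside the tree or the value of a child vertex. By averaging, it suffices to show that $j_0-k_\star+(p-1)\tau_s\ge t$ for every $s$.

If $\tau_s\ge t$, this follows from $j_0\ge k$ and $k-k_\star+(p-1)t=t$. If $\tau_s<t$, then $\tau_s$ is the value of a child vertex that has no link outside the tree and whose child edges all have even labels in $K$. By admissibility, $j_0$ forms a seed with some of those labels, say $j_1,\dots,j_r$. Then $\tau_s\ge\sum_i(j_i-k_\star)$, and (B.5) applies. This completes the induction.

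The value of $o$ is therefore non-negative, that is, $\sum_e j_e-k_\star n+2tc\ge0$. Now use (B.3) and (B.4). ∎

### B.3 Summation

Suppose first that $\pi$ is not symmetric. By Lemma 2.3(a), Lemma B.2 applies to every admissible pair. Since $\kappa<k_\star$, for large $N$,

$$N^v\varepsilon^{2\sum_ej_e}\le\big(N^{(p-1)/k_\star}\varepsilon^2\big)^{\sum_ej_e}\le N^{-\eta n}.$$

There are at most $N^v(pn+2)^{pn}$ hypergraphs with given $n$ and $v\le pn$. Each has at most $(k+1)^n$ labellings. By (B.2), the sum in Lemma B.1 is at most $\sum_{n\ge1}(CD^CN^{-\eta})^n$. This tends to zero for $D=N^\delta$ with $\delta$ small.

If $\pi$ is symmetric, condition on $(|x_i|)_{i\le N}$. The coordinates remain independent, and their odd moments vanish. A term with an even label in $K$ is now deterministic, so every cumulant containing one is zero. The remaining non-zero terms satisfy the assumptions of Lemma B.2, and the same bound holds uniformly in the conditioning. Finally, $X$ has conditional mean zero, so its conditional variance averages to $\operatorname{Var}X$. ∎

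## C. Proof of the Upper Bound on the Exponent (Thm. 3.2(b))

### C.1 One Step of Message Passing

A *message* on a block $U\subset[N]$ is a family $(z_i)_{i\notin U}$. Each $z_i$ is computed by the same rule from the entries $Y_e$ with $e\subseteq U\cup\{i\}$. Let $\mathcal F_U$ be generated by the coordinates and entries inside $U$. Given $\mathcal F_U$, the pairs $(x_i,z_i)$ are i.i.d. Put $\phi(y)=\mathbb E[z_i\mid\mathcal F_U,x_i=y]$.

The message has *order* $d$, *power* $V$ and *bias* $\xi$ if

$$\mathbb Ez_i^2\le V,\qquad \mathbb E(\phi(x_i)-x_i^d)^2\le\xi^2 .$$

It is *uniform* if these bounds hold conditionally on $x_i=y$ for every $y\in\operatorname{supp}\pi$. The constant $1$ is a message of order $0$, power $1$ and bias $0$.

Uniform messages on disjoint blocks are independent given $x_i$. When finitely many of them are multiplied, the orders add, the powers multiply, and vanishing biases stay vanishing.

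**Lemma C.1.** Let $j\in K$ satisfy $m_{j+d}\ne0$ and $h_j\notin\operatorname{span}(h_i:i<j)$. Consider a message of order $d$, power $V\le M$ and bias $\xi\le1$ on a block of size $B$. It yields a uniform message $z'$ of order $j$ on a block of size $(p-1)(B+M)$, with bias $C(\xi+\varepsilon+\sqrt{V/M})$ and

$$\mathbb E\big[(z_i'-\phi'(y))^2\mid x_i=y\big]\le\sigma^2:=\frac{CV^{p-1}}{M^{p-1}\varepsilon^{2j}}.$$

In particular, $z'$ has power $C+\sigma^2$.

*Proof.* Take $\tilde h\in\operatorname{span}(h_k,\dots,h_j)$ orthogonal to the earlier scores, with $\mathbb E_0\tilde hh_j=1$. Then $\mathbb E_w\tilde h=w^j+O(|w|^{j+1})$ and $\mathbb E_w\tilde h^2\le C$.

Take $p-1$ copies $z^{(s)}$ of the message on disjoint blocks, and further disjoint sets $A_1,\dots,A_{p-1}$ of size $M$. Define

$$z_i'=\frac{1}{(Mm_{j+d})^{p-1}\varepsilon^j}\sum_{u_1\in A_1,\dots,u_{p-1}\in A_{p-1}}\tilde h\big(Y_{\{i,u_1,\dots,u_{p-1}\}}\big)\prod_s z^{(s)}_{u_s}.$$

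Given $x_i$ and everything inside the new block, the summands are independent. This gives the bound $\sigma^2$.

For the bias, introduce the independent random signed measures $\mu_s=M^{-1}\sum_{u\in A_s}z_u^{(s)}\delta_{x_u}$, and let $d\mu=x^d\,d\pi$. Then $\phi'(y)=\int\Gamma\,d\mu_1\cdots d\mu_{p-1}$ for the bounded kernel

$$\Gamma(y_1,\dots,y_{p-1})=m_{j+d}^{-(p-1)}(yy_1\cdots y_{p-1})^j+O(\varepsilon).$$

Let $F$ be a random function independent of the $s$-th copy and of the coordinates in $A_s$. Condition on $F$ and on the block of that copy, and separate variance from bias. This gives

$$\mathbb E\Big(\int F\,d(\mu_s-\mu)\Big)^2\le\Big(\frac VM+\xi^2\Big)\sup_x\mathbb EF(x)^2 .$$

By induction, every partial integral of $\Gamma$ against the $\mu_s$ has bounded second moment. We can therefore replace the $\mu_s$ by $\mu$ one at a time, at a total $L^2$ cost of $C(\xi+\sqrt{V/M})$. Finally, $\int\Gamma\,d\mu^{\otimes(p-1)}=y^j+O(\varepsilon)$. ∎

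### C.2 Amplifying a Seed

Suppose that $k_T<k_U$ and $\kappa>k_T$, and first assume (i). By Lemma 2.3(a), we can choose $\kappa'>k_T$ smaller than $\kappa$, than $k_U$, and than every even element of $K$. Choose a seed of cost below $\kappa'$, and put

$$M=\lfloor\varepsilon^{-2\kappa'/(p-1)}\rfloor=o(N),\qquad t'=\frac{\kappa'-k}{p-2}>0.$$

As in (B.4), $\varepsilon^{-2t'}=O(\sqrt M)$. Say that a message has *level* $\tau$ if it has power $O(\varepsilon^{-2\tau})$ and bias $o(1)$. A step of order $j$ sends level $\tau\le t'$ to level $(j-\kappa'+(p-1)\tau)_+$.

Apply steps of orders $j_1,\dots,j_r$ to the constant message, on disjoint blocks, and multiply the results. The product has order $j_1+\dots+j_r$ and level $\tau_0=\sum_{i\ge1}(j_i-\kappa')$. The bound on the cost says that

$$j_0-\kappa'+(p-1)\tau_0<t'.$$

This implies $\tau_0<t'$. A step of order $j_0$, permitted by the definition of a seed, then gives a message of odd order and level below $t'$.

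Even moments are positive, so we may now repeat steps of order $k$. Each sends $\tau$ to $(t'-(p-1)(t'-\tau))_+$. After boundedly many steps the level is $0$. One more step has $\sigma^2=O(\varepsilon^{2(\kappa'-k)})$, so its output satisfies $z_i-x_i^k\to0$ in $L^2$. The product of two such estimates for $i=1,2$, computed on disjoint blocks avoiding both roots, is the required $f$.

Now assume (ii), and use the seed $(\ell)$ or $(k;\ell)$. The only step that may have order other than $k$ is a step of order $\ell$ applied to the constant message. For that step take $\tilde h=\Delta_\ell h_\ell$. The kernel $\Gamma$ acquires extra multiples of $\varepsilon^{j-\ell}(yy_1\cdots y_{p-1})^j$, for $j\in K$ with $j<\ell$. Since $m_j=0$ for these $j$, the extra bias is

$$O\big(\varepsilon^{k-\ell}M^{-(p-1)/2}\big)=O(\varepsilon^{k+\kappa'-\ell})=o(1).$$

The rest of the argument is unchanged.

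### C.3 The Unfolding Regime

It remains to treat $\kappa>k_U$. Then $\theta=N\varepsilon^{4k/p}\ge N^\eta$.

Form a template with vertices $u_0=1,u_1,\dots,u_R=2$ and further disjoint $(p-1)$-sets $S_1,\dots,S_R$. Its $2R$ edges are $\{u_{s-1}\}\cup S_s$ and $S_s\cup\{u_s\}$. Its $pR-1$ inner vertices all have degree two. Assign disjoint sets of $\Theta(N)$ indices to the inner vertices. Let $f$ be the average, over the resulting embeddings, of

$$m_{2k}^{-(pR-1)}\prod_e\Delta_k\varepsilon^{-k}h_k(Y_e).$$

Each term has conditional mean $X+O(\varepsilon)$ given $x_1,x_2$. Two embeddings with no common inner vertex are conditionally independent.

Pairs of embeddings with $w\ge1$ common inner vertices and $n$ common edges contribute $O(N^{-w}\varepsilon^{-2kn})$ to the second moment. Suppose $n<2R$. Each maximal run of consecutive common edges contains at most one root, and at least one inner vertex that lies in only one common edge. Counting incidences gives $pn\le2w$, so the contribution is $O(\theta^{-w})$. If $n=2R$, the contribution is $O(N\theta^{-pR})$. Both tend to zero for a large fixed $R$. ∎

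## D. Proof of the Sharp Lower Bound (Thm. 3.3(a))

In this appendix and the next, put

$$a=N^{p-1}\varepsilon^{2\ell},\qquad b=N^{p-1}\varepsilon^{2k},\qquad \rho=\frac{(p-1)^{p-1}}{(p-2)^{p-2}},\qquad W=\frac{m_{2k}^2}{\Delta_k}\Big(\frac{m_{k+\ell}^2m_\ell^{2(p-1)}}{\Delta_\ell}\Big)^{p-2}.$$

The product $ba^{p-2}$ is constant, and $a\asymp N^{-(\ell-k)/\kappa}$. The assumptions give

$$N^{-1/2+\eta}\le a\le N^{-\eta},\qquad\Lambda=\frac{\rho\,W\,ba^{p-2}}{((p-1)!)^{p-1}}.\tag{D.1}$$

The number of plane $(p-1)$-ary trees with $n$ internal nodes is the Fuss–Catalan number $F_n=\frac1{(p-2)n+1}\binom{(p-1)n}{n}$. It satisfies $F_n\le\rho^n$ and $F_n\asymp n^{-3/2}\rho^n$.

We show that each departure from this tree structure costs a power of $N$ and gains at most a power of $D$. Throughout, $2\le D\le N^\delta$ with $\delta$ small.

### D.1 Defects

Let $1\le |H|\le D$, with every component of $H$ containing a root. A *leaf* is a non-root vertex of degree one. Let $d_e\ge1$ be the number of non-leaf vertices of $e$. Call $e$ *full* if $d_e=p$, *pendant* if $d_e=1$, and *irregular* otherwise. Let $n_F,n_P,n_I$ be the numbers of edges of these three kinds.

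Write $d_u$ for the degree of a non-root vertex $u$, and $d_o$ for the total degree of the roots. The *defect* of $H$ is

$$s=c+d_o+\sum_{u:\,d_u\ge3}(d_u-2)+\sum_{e\text{ irregular}}(d_e-1)\ \ge1.$$

Delete the leaves from the incidence graph. The sum of $(\text{degree}-2)$ over the remaining nodes equals $2c-2$. This identity rearranges to

$$n_P+n_I=(p-2)n_F+s-3c.\tag{D.2}$$

By (B.3), (D.1) and (D.2),

$$N^v\varepsilon^{2kn_F+2\ell(n_P+n_I)}=(ba^{p-2})^{n_F}(Na^2)^{-c}a^{s-c}\le(ba^{p-2})^{n_F}N^{-\eta s}.\tag{D.3}$$

### D.2 Size of a Cumulant

**Lemma D.1.** Uniformly in $H$,

$$\|\Psi_H\|_*^2\le D^{Cs}\,\varepsilon^{2kn_F+2\ell(n_P+n_I)}\,(W+o(1))^{n_F}.$$

*Proof.* Define the *base label* of an edge to be $k$ if it is full and $\ell$ otherwise. If an edge containing a leaf has a label below $\ell$, integrating that leaf shows that $\Psi_{H,\mathbf j}=0$. So fix a labelling in which every label is at least the base label, and let $g$ be the number of labels that exceed it.

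Call an edge *clean* if it is full or pendant and has its base label. Call a non-root vertex *good* if it has degree at most two and all its edges are clean. There are $O(s+g)$ incidences with vertices that are not good.

Two pendant edges cannot meet at a good vertex, since they would form a component with no root. So every good vertex of degree two lies in an edge of label $k$. Because $m_k=0$, a partition in (B.1) contributes only if it keeps the two edges at each such vertex together.

Merge edges that share a good vertex. Each resulting class contains an incidence with a vertex that is not good, so there are $O(s+g)$ classes. The coefficients of the contributing partitions therefore have total absolute value at most $D^{C(s+g)}$.

In each contributing partition, integrate the good vertices first. By (D.2), up to errors of $O(s+g)$ in the counts, they give

- $(p-1)(p-2)n_F$ factors $m_\ell$;
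- $(p-2)n_F$ factors $m_{k+\ell}$;
- $n_F$ factors $m_{2k}$.

The last count comes from pairing the $pn_F-n_P+O(s+g)$ incidences of full edges that do not meet a pendant edge.

All three moments are non-zero. So the errors in these counts, the remaining vertices and the edges that are not clean cost a factor of at most $C^{s+g}$. Using $\|h_j\|_*^2=1/\Delta_j+o(1)$ on the clean edges, we obtain

$$\|\Psi_{H,\mathbf j}\|_*\le D^{C(s+g)}\,\varepsilon^{\,g+kn_F+\ell(n_P+n_I)}(W+o(1))^{n_F/2}.$$

There are at most $(kD)^g$ labellings with a given $g$. For small $\delta$, we have $\sum_{g\geq0}(D^C\varepsilon)^g\le2$. ∎

### D.3 Number of Hypergraphs

**Lemma D.2.** The number of hypergraphs with given $n_F,n_P,n_I,c,s$ is at most

$$N^vD^{Cs}\left(\frac{\rho}{((p-1)!)^{p-1}}\right)^{n_F}.$$

*Proof.* Choose a spanning tree of the incidence graph. Call an edge *special* if it is irregular, contains a root, contains a vertex of degree at least three, or has a link outside the tree. There are at most $3s$ special edges.

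The other edges form a hyperforest. Each of its components shares a vertex with a special edge, and we root the component at such a vertex. The children of a pendant edge are then its leaves. Each child vertex of a full edge either has exactly one child edge or lies in a special edge. Call a child vertex of the second kind a *stub*. There are $O(s)$ components and stubs.

Order the $p-1$ children of every edge of the forest. Each component becomes a plane $(p-1)$-ary tree. Its internal nodes are full edges, and its terminal nodes are pendant edges or stubs. The hypergraph is determined by three pieces of data:

- the plane trees and the positions of the stubs, with at most $D^{Cs}\rho^{n_F}$ choices;
- the indices of the $v$ non-root vertices, with at most $N^v$ choices;
- the special edges, with at most $D^{Cs}$ choices.

Different orderings give different descriptions of the same hypergraph. By (D.2), the forest has $(p-1)n_F+O(s)$ edges, each with $(p-1)!$ orderings. Dividing by the number of orderings proves the lemma. ∎

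### D.4 Summation

There are at most $D^C$ choices of $(n_P,n_I,c)$. Lemmas D.1 and D.2, with (D.1) and (D.3), give

$$\sum_{1\le|H|\le D}\|\Psi_H\|_*^2\le\sum_{s\ge1}(D^CN^{-\eta})^s\sum_{n\ge0}(\Lambda+o(1))^n .$$

This tends to zero if $\Lambda<1$ and $\delta$ is small. Lemma B.1 finishes the proof. ∎

## E. Proof of the Sharp Upper Bound (Thm. 3.3(b))

Splitting the vertices into blocks loses constant factors. We therefore first use almost all vertices in one tree polynomial. It gains a factor $e^{\eta\sqrt{\log N}}$, which pays for the later use of Lemma C.1 on the remaining vertices.

### E.1 The Tree Polynomial

Put

$$n=\lceil\sqrt{\log N}\rceil,\qquad n'=(p-2)n+1,\qquad q=n+n',\qquad\nu=(p-1)q.$$

Note that $n^{O(n)}=N^{o(1)}$. Choose a set $U$ of size $N-\Theta(N/\log N)$ that avoids the coordinate to be estimated. Divide it into $\nu^3$ equal classes.

For $i\notin U$, let $\mathcal T_i$ be the set of hypertrees rooted at $i$ with the following properties.

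- The root lies in exactly one edge.
- There are $n$ *full* edges, each of whose children has exactly one child edge. The other $n'$ edges are *pendant*, meaning that their children are leaves.
- The $\nu$ non-root vertices lie in distinct classes of $U$.

Then $|\mathcal T_i|=(1+o(1))F_nN^\nu/((p-1)!)^q$. Define

$$h_T=\prod_{e\text{ full}}h_k(Y_e)\prod_{e\text{ pendant}}h_\ell(Y_e),\qquad z_i=\frac1{\alpha|\mathcal T_i|}\sum_{T\in\mathcal T_i}h_T,$$

where

$$\alpha=\varepsilon^{kn+\ell n'}\Delta_k^{-n}\Delta_\ell^{-n'}m_{2k}^{n-1}\big(m_{k+\ell}m_\ell^{p-1}\big)^{n'}.$$

There are $N^{o(1)}$ choices of a plane shape and of a class for each vertex. For each choice, the sum over the vertices is computed from the leaves upward in $O(qN^p)$ operations. So $z_i$ is computable in polynomial time.

**Lemma E.1.** If $\Lambda>1$, then $z$ is a message of order $k$ with power $a^{-1}e^{-\eta\sqrt{\log N}}$ and bias $N^{-\eta}$.

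*Proof.* Integrate first the observations, then the leaves, and then the other vertices. This gives, uniformly in $T$ and $y$,

$$\mathbb E[h_T\mid x_i=y]=\alpha\big(y^k+O(C^n\varepsilon)\big).\tag{E.1}$$

We next bound the sum of $\mathbb E[h_Th_{T'}]/(\alpha|\mathcal T_i|)^2$ over $T\in\mathcal T_i$ and $T'\in\mathcal T_{i'}$, conditionally on $x_i=x_{i'}=y$. We allow both $i=i'$ and $i\ne i'$.

*Identical trees.* By (D.1), the pairs $T=T'$ contribute

$$\frac{(1+o(1))\Delta_k^{-n}\Delta_\ell^{-n'}}{\alpha^2|\mathcal T_i|}=O\big(a^{-1}n^{3/2}\Lambda^{-n}\big).\tag{E.2}$$

*Other pairs.* There are $N^{o(1)}$ isomorphism types of pairs, so we may fix one. Suppose the trees share $w$ non-root vertices and $q_0$ edges, and put $c=w-(p-1)q_0$. In either tree, $c$ counts the shared non-root vertices whose parent edge is not shared.

Among the unshared edges of $T$, let

- $n_1$ be the number of full edges;
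- $n_2$ be the number of pendant edges all of whose leaves lie in $T'$;
- $n_3$ be the number of other pendant edges;
- $\tau$ be the number that contain the root or have a shared parent edge.

Let $n_0$ be the number of shared edges whose parent edge in $T$ is unshared. Use primes for the same quantities in $T'$. Counting child edges and shared vertices gives

$$n_1+n_2+n_3=\tau+(p-1)n_1-n_0,\qquad c\ge n_0+(p-1)n_2 .$$

It follows that $n_3-(p-2)(n_1+n_2)\ge\tau-c$. Since $b\asymp a^{-(p-2)}$,

$$N^{-c}b^{n_1+n_2}a^{n_3}\le N^{o(1)}(Na)^{-c}a^{\tau}.\tag{E.3}$$

Given $\mathbf x$, a shared edge contributes $O(1)$ to $\mathbb E[h_Th_{T'}]$, and an unshared edge contributes $O(\varepsilon^k)$. An edge counted by $n_3$ or $n_3'$ has a leaf that appears nowhere else. Integrating that leaf improves its factor to $O(\varepsilon^\ell)$.

There are at most $N^{2\nu-w}$ pairs of the given type, and $(\alpha|\mathcal T_i|)^2=N^{\nu+o(1)}a$. Also $\nu-w=(p-1)(q-q_0)-c$, and each tree has $q-q_0$ unshared edges. By (E.3), the type contributes at most

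$$\frac{N^{o(1)}}a\Big(N^{-c}b^{n_1+n_2}a^{n_3}\Big)^{1/2}\Big(N^{-c}b^{n_1'+n_2'}a^{n_3'}\Big)^{1/2}\le N^{o(1)}(Na)^{-c}a^{(\tau+\tau')/2-1}.$$

For $T\ne T'$ we have $\tau,\tau'\ge1$, so this is at most $N^{o(1)}(Na)^{-c}$.

*Power.* Take $i=i'$. The second moment of $z_i$ is at most (E.2) plus $N^{o(1)}$. This gives the stated power.

*Bias.* Take $i\neq i'$, so that $\mathbb E\phi(y)^2=\mathbb E[z_iz_{i'}\mid x_i=x_{i'}=y]$. By (E.1), vertex-disjoint pairs contribute at most $y^{2k}+O(C^n\varepsilon)$. In any other pair, a shared vertex closest to the root of $T$ has an unshared parent edge, so $c\ge1$. Together with (E.1), this gives

$$\mathbb E(\phi(y)-y^k)^2\le N^{o(1)}\big(\varepsilon+(Na)^{-1}\big).\qquad∎$$

### E.2 Amplification

Condition on $\mathcal F_U$. By Markov's inequality, with probability $1-o(1)$ the bounds of Lemma E.1 hold conditionally, with a smaller $\eta$.

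The pairs $(x_i,z_i)_{i\notin U}$ are now i.i.d. Given $\mathbf x$, they are independent of the entries inside $[N]\setminus U$. We may therefore regard $z_i$ as an observation attached to vertex $i$, and $z$ as a message with an empty block. The proof of Lemma C.1 applies unchanged once the $\sigma$-field of each block includes the attached observations.

Take $M=\lfloor N/\log^3N\rfloor$ and apply steps of order $k$. For some $\omega=a(\log N)^{C}$, Lemma C.1 gives powers and biases satisfying

$$\omega V_{s+1}=\max\big(C\omega,(\omega V_s)^{p-1}\big),\qquad \xi_{s+1}=C\big(\xi_s+\varepsilon+\sqrt{V_s/M}\big).$$

For large $N$ we have $\omega V_0\le e^{-1}$. Hence $V_s\le1/\omega\le\sqrt N$ for all $s$. After $J=\lceil\log_{p-1}\log N\rceil$ steps,

$$V_J\le C,\qquad \xi_J\le C^JN^{-\eta}=o(1).$$

One more step has $\sigma^2=O((\log N)^C/b)=o(1)$. Its output therefore estimates the $k$-th power of the chosen coordinate with vanishing conditional mean squared error. The final block has size $O(M\log N)$, so it fits in the complement of $U$.

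Clip the output to an interval containing the support of $x_1^k$. The exceptional event then contributes $o(1)$ to the error. Since $k$ is odd, taking the $k$-th root gives a consistent estimate of the coordinate. Repeating this for each of the $N$ coordinates gives $\hat{\mathbf x}$. ∎
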